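# Optimal Error Rates for Distributed Estimation with Differential Privacy Between Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Institutions that hold different features of the same individuals often want to fit a joint model without exposing any attribute value. Heinze-Deml, McWilliams and Meinshausen (2017) proposed PrIDE for this task and bounded its relative coefficient error for $\ell_2$-penalized convex losses. We determine the minimax order of this error. For $n$ observations, $p$ features, $K$ parties, noise multiplier $\sigma\ge1$ and smallest singular value $d_{\min}$, it is

$$\min\left\{\frac{\sigma\sqrt K\,n}{d_{\min}^2},\ \ \frac{\sigma\sqrt n}{d_{\min}}+\frac{\sigma^2\sqrt{Kn}}{d_{\min}^2}\right\}.$$

Our bounds agree up to absolute constants when this quantity is below $c/\log(nK)$ and $K\le d_{\min}^2\le cp$. The upper bound covers all convex losses, and the lower bound covers all interactive broadcast protocols. A version with one round of communication replaces the rate by one that is larger by a factor of order at most $\sqrt{\log K}$.

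## 1. Introduction

Suppose that one laboratory has genotyped a cohort and another has measured its gene expression. Neither can adjust for the other's variables on its own, and neither may hand over its table. Differential privacy lets them exchange randomized summaries. The question is how close these summaries can bring them to the fit they would obtain by pooling the data.

The PrIDE algorithm of Heinze-Deml et al. (2017) exchanges noisy random projections. For designs of full row rank and total projection dimension $\tau_K$, their Theorem 2 states that

$$\frac{\|\hat\beta-\beta^*\|}{\|\beta^*\|}\le\frac{\sqrt K\rho}{1-2\rho}\left[1+\frac{\sigma}{d_{\min}}\Big(2+\frac{\sigma\tau_K+\sigma\tau_K^2}{d_{\min}}\Big)\right],\qquad \rho\asymp\sqrt{\frac{n\log n}{\tau_K}}.\tag{1}$$

Since $1+x^2\ge\sqrt x$, no choice of $\tau_K$ brings this bound below order $(\sigma Kn\log n/d_{\min})^{1/2}$. It therefore certifies relative error $\eta$ only if

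$$d_{\min}^2\gtrsim \frac{\sigma^2K^2n^2\log^2n}{\eta^4}.$$

We show that, in the range given in the abstract, the necessary and sufficient condition is

$$d_{\min}^2\gtrsim\min\left\{\frac{\sigma\sqrt K\,n}{\eta},\ \frac{\sigma^2n}{\eta^2}+\frac{\sigma^2\sqrt{Kn}}{\eta}\right\}.$$

**Summary of contributions.** After fixing the model in §2, we give two protocols in §3. The main one adapts each party's projection dimension to its privately estimated leverage. Our results are in §4:

- §4.1 **Privacy:** both protocols meet the privacy requirement of PrIDE.
- §4.2 **Utility:** the better of the two attains the rate above. Smoothness is not needed, and for smooth losses the penalty can take the place of the rank assumption.
- §4.3 **Optimality:** no broadcast protocol does better, whatever its number of rounds or message lengths.

Earlier work is reviewed in §5. The paper is theoretical and reports no experiments.

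## 2. Problem setting

Let $n,K\ge2$. The design $X=[X_1,\dots,X_K]\in[-1,1]^{n\times p}$ is split into blocks of $p/K$ columns, and party $k$ holds $X_k$. Other bounded ranges reduce to this one by rescaling. The target is

$$\beta^*=\arg\min_\beta\Big\{F(\beta)=\frac1n\sum_{i=1}^nf_i\big((X\beta)_i\big)+\frac\lambda2\|\beta\|^2\Big\}.$$

The penalty $\lambda>0$ and the convex losses $f_i:\mathbb R\to\mathbb R$, which contain the responses, are public.

**Protocols.** The parties broadcast messages over finitely many rounds. A message may depend on the sender's data, its private randomness and all earlier messages. The transcript $T$ consists of all messages and any shared randomness. Party $k$ then computes its block $\hat\beta_k$ from $T$ and its own data and randomness. As in PrIDE, this block is not published.

**The dual problem.** Write $G_k=X_kX_k^\top$, $G=\sum_kG_k$ and $d_{\min}^2=\lambda_{\min}(G)$. By Fenchel duality, $\beta^*=-X^\top\alpha^*/(n\lambda)$, where $\alpha^*$ minimizes

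$$\mathcal D_G(\alpha)=\sum_if_i^*(\alpha_i)+\frac{\alpha^\top G\alpha}{2n\lambda}.$$

Let $L\in(0,\infty]$ be a Lipschitz constant for all the $f_i'$. The value $L=\infty$ is always allowed and assumes no smoothness. Put $\gamma=n\lambda/L$, $A=G+\gamma I$ and $\|\alpha\|_A^2=\alpha^\top A\alpha$. We measure errors in units of

$$B=\frac{\|\alpha^*\|_A}{n\lambda}=\Big(\|\beta^*\|^2+\frac{\|\alpha^*\|^2}{n\lambda L}\Big)^{1/2}.$$

**Assumption 1.** *A number $\mu>0$ with $d_{\min}^2+\gamma\ge\mu$ is public.*

Two special cases are of interest.

**(A)** $X$ has rank $n$. Taking $L=\infty$ gives $B=\|\beta^*\|$ and allows $\mu=d_{\min}^2$. This contains the setting of (1).

**(B)** $X$ is arbitrary and the losses are smooth and nonnegative. We may take $\mu=n\lambda/L$. Here $B^2\le2F(\beta^*)/\lambda$, because $(f_i')^2\le2Lf_i$.

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. Unmarked norms are Euclidean or operator norms.

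## 3. The algorithms

We use two unbiased estimates of $G_k$, always drawn with fresh randomness. Below, $W$ has independent standard normal entries, and $\Pi$ has $m$ columns of independent uniform signs.

- A **kernel message** is $\Gamma_k(s)=G_k+\tfrac32s\sqrt n\,(W+W^\top)$.
- A **sketch message** of width $m$ is $S_k(m,s)=ZZ^\top-4s^2mI$, where $Z=m^{-1/2}X_k\Pi+2sW$.

Each protocol produces one public estimate $\hat G$. All parties then compute

$$\hat\alpha=\arg\min_\alpha\mathcal D_{\hat G}(\alpha),\qquad\hat\beta_k=-X_k^\top\hat\alpha/(n\lambda).$$

If $\hat G+\gamma I$, or a matrix $H$ below, is not positive definite, they output zero.

**Algorithm 1 (kernel protocol).** Each party sends $\Gamma_k(\sigma)$, and $\hat G$ is the sum.

**Algorithm 2 (adaptive sketch protocol).** Let $J=\lceil\log_2K\rceil$ and $\ell\in\{1,J\}$. Set

$$M=\frac{\mu}{\ell\sigma^2},\quad \underline m=\Big\lceil\frac MK\Big\rceil,\quad \mathcal M=\{2^i\underline m:0\le i\le J\},\quad\mu_j=2^j\mu,\quad s_j^2=2^{j+3}\sigma^2.$$

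Each party first sends $\Gamma_k(2\sigma)$, and $\hat G_J$ is the sum. For $j=J-1,\dots,0$:

1. Put $H=\hat G_{j+1}+(\gamma+\mu_{j+1}-\mu)I$.
2. Each party sends $\Gamma_k(s_j)$. Put $q_k=\frac Mn\operatorname{tr}(H^{-1}\Gamma_k(s_j))$.
3. Let $m_k$ be the smallest element of $\mathcal M$ that is at least $q_k$, or $\max\mathcal M$ if there is none.
4. Party $k$ sends $S_k(m_k,s_j)$ if $m_k=\underline m$, and $S_k(m_k,\sqrt\ell s_j)$ otherwise. Let $\hat G_j$ be the sum.

The output is $\hat G=\hat G_0$.

The *interactive version* has $\ell=1$. All kernel messages can be sent at the start, so it takes $J+1$ rounds.

The *one-shot version* has $\ell=J$. Each party sends in advance all its kernel messages and its Step 4 message for every $j$ and every width in $\mathcal M$. This makes $(J+1)^2$ matrices, from which the recipients select the ones they need.

Steps 2 and 3 resolve a trade-off. A party that dominates many directions of $G$ needs a wide sketch, but every extra column adds noise in all directions. The right allocation depends on $G$ itself, so it is learned along a decreasing sequence of ridge parameters.

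## 4. Analysis

Two designs are *neighbors* if they differ in one entry. Let $P_X$ be the law of the transcript on design $X$.

**Definition 1.** *A protocol is $(\epsilon,\delta)$-private if $P_X(S)\le e^\epsilon P_{X'}(S)+\delta$ for all neighbors and all events $S$. It is $\sigma$-private if, for all neighbors, the Rényi divergence of every order $a>1$ between $P_X$ and $P_{X'}$ is at most $a/(2\sigma^2)$.*

The first notion is the distributed differential privacy of Heinze-Deml et al., applied to the broadcast messages. The second is zero-concentrated privacy (Bun and Steinke, 2016), at the level given by Gaussian noise of $\sigma$ times the sensitivity. PrIDE satisfies both.

### 4.1 Distributed privacy guarantee

**Theorem 1.** *Algorithm 1 and both versions of Algorithm 2 are $\sigma$-private, whether or not Assumption 1 holds. They are $(\epsilon,\delta)$-private if $\sigma\ge\sqrt{2(\log(1/\delta)+\epsilon)}/\epsilon$.*

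For $\delta\le1/4$, this is the noise level of PrIDE up to a constant factor.

### 4.2 Approximation error

Define

$$\mathcal G(\sigma)=\frac{\sigma\sqrt K\,n}\mu,\qquad\mathcal P_\ell(\sigma)=\Big(\frac{\ell\sigma^2n}\mu+\frac{\sigma^4Kn}{\mu^2}\Big)^{1/2},\qquad\mathcal R=\min\{\mathcal G,\mathcal P_1\}.$$

**Theorem 2 (Approximation guarantee).** *Let Assumption 1 hold, and let $\sigma\ge1$, $0<\zeta<1/2$ and $\Lambda=\log(nK/\zeta)$. Each of the following bounds holds with probability at least $1-\zeta$.*

*(a) If $\sqrt{\log(2/\zeta)}\,\mathcal G(\sigma)\le c$, Algorithm 1 satisfies*
$$\|\hat\beta-\beta^*\|\le C\sqrt{\log(2/\zeta)}\;\mathcal G(\sigma)B.$$

*(b) If $\Lambda\mathcal P_\ell(\sigma)\le c$, Algorithm 2 satisfies*
$$\|\hat\beta-\beta^*\|\le C\min\{\zeta^{-1/2},\Lambda\}\,\mathcal P_\ell(\sigma)B.$$

*(c) If $\epsilon\le1$, $0<\delta\le1/4$ and $\Lambda^2\log^2(1/\delta)\mathcal P_1(1/\epsilon)\le c$, an $(\epsilon,\delta)$-private protocol with $J+3$ rounds satisfies*
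$$\|\hat\beta-\beta^*\|\le C\zeta^{-1/2}\,\mathcal P_1(1/\epsilon)B.$$

*Proof strategy.* (See §A.2.) All parties solve the same dual problem, so one perturbation inequality controls the whole coefficient vector. It needs a constant-factor spectral approximation of $A$ and a small error in the single direction $\alpha^*$. Widths proportional to leverage bound the matrix variance of the summed sketches by $C\mathcal P_\ell^2$, however unevenly the signal is spread over the parties. Each pass thus supplies the approximation that the next pass needs. Part (c) adds one correction step with Laplace noise.

### 4.3 Lower bound

**Theorem 3 (Minimax lower bound).** *Let $\mu\ge K$, $p\ge C\max\{\mu,n\}$ and $0<n\lambda\le\mu$, and consider the losses $f_i(u)=\frac12(u-y_i)^2$. For every protocol of one of the types below, there are a response $y$ and a design with $d_{\min}^2\ge\mu$ and $B>0$ such that*
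$$\mathbb P\big(\|\hat\beta-\beta^*\|\ge c\,\eta B\big)\ge c.$$

*(a) If the protocol is $\sigma$-private with $\sigma\ge1$, then $\eta=\min\{1,\mathcal R(\sigma)\}$.*

*(b) If it is $(\epsilon,\delta)$-private with $\epsilon\le1$ and $\delta\le\epsilon^4/4$, then $\eta=\min\{1,\mathcal R(1/\epsilon)\}$.*

*(c) If in (b) also $\log(1/\delta)\le n$ and $\mu\ge Kn/\delta$, one may take $\eta=\mathcal G\big(\sqrt{\log(1/\delta)}/\epsilon\big)$.*

*Proof strategy.* (See §A.3.) Half of the parties receive fixed, well-conditioned data. Their coefficients then reveal the first column of the other half's kernel matrix. We bound the error in estimating that column by a reconstruction argument and by the van Trees inequality. The $\sigma^4$ term in $\mathcal P_1^2$ arises because both factors of each product $X_{1j}X_{ij}$ are protected, although one party holds both.

**Discussion.** At a fixed small $\zeta$, the two theorems identify $\mathcal R(\sigma)$ as the minimax error whenever the conditions of Theorem 3 hold and $\mathcal R(\sigma)\le c/\log(nK)$. For $\sigma^2\le n$ there are three regimes.

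| Range of $\mu$ | Minimax error | Attained by |
|---|---|---|
| $K\le\mu\le K\sigma^2$ | $\sigma^2\sqrt{Kn}/\mu$ | Algorithm 2 |
| $K\sigma^2\le\mu\le Kn$ | $\sigma\sqrt{n/\mu}$ | Algorithm 2 |
| $Kn\le\mu$ | $\sigma\sqrt K\,n/\mu$ | Algorithm 1 |

The middle rate does not depend on the number of parties. For $\sigma^2>n$, the last rate applies throughout.

Under $(\epsilon,\delta)$-privacy the regimes also differ in their dependence on $\delta$. By Theorems 2(c) and 3(b), the first two rates hold with $\sigma=1/\epsilon$, free of $\delta$, once they are small enough. By Theorem 3(c), the factor $\sqrt{\log(1/\delta)}$ is necessary for large $\mu$.

## 5. Related work

**Private learning with partitioned features.** The closest work is Heinze-Deml et al. (2017), whose model and error criterion we use. They also raise the possibility of correcting the bias caused by the noise. Lou and Cheung (2018) give a private Frank–Wolfe method for split features. Wu et al. (2022) study debiased and sketched releases for least squares as $n\to\infty$.

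Minimax rates for two parties are known up to logarithmic factors for linear regression (Auddy et al., 2026) and for non-interactive covariance estimation (Zare Moayedi et al., 2026). These papers protect a party's whole record, which is a stronger requirement than ours. They estimate population parameters from independent rows, and their rates do not vanish when $p\ge n$. Amorino and Gloter (2025) treat componentwise local privacy. We know of no earlier minimax result for the error in (1).

**Sketching and private matrix release.** Algorithm 1 is the standard Gaussian perturbation of a Gram matrix (Dwork et al., 2014), calibrated to entries. Noisy projections with a variance correction appear in Kenthapadi et al. (2013), and sparse projections with Laplace noise in Stausholm (2021). Refining leverage scores along a decreasing ridge sequence follows Kapralov et al. (2014), and Kamath et al. (2019) use recursive preconditioning under privacy. Lemma 4 adapts the dual recovery argument of Zhang et al. (2014). Our addition is the private allocation of widths across parties and its analysis.

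**Lower bounds.** Conditional independence given a transcript is a classical tool (Beimel et al., 2011). Our first prior combines linear reconstruction (Dinur and Nissim, 2003; Kasiviswanathan et al., 2013) with the repetition device of Steinke and Ullman (2016). The second follows the use of Fisher information by Barnes et al. (2020) and Cai et al. (2024). The step specific to entry-level privacy is Lemma 7.

## 6. Conclusions and further work

We have replaced the PrIDE error bound by a rate that is optimal among broadcast protocols. The following gaps remain.

- For $\mathcal R$ between $c/\log(nK)$ and a constant, our bounds may differ by a factor $\log(nK)$.
- We do not know whether one-shot protocols must lose the factor $\sqrt{\log K}$.
- When $\mathcal G$ is the smaller term and Theorem 3(c) does not apply, a factor $\sqrt{\log(1/\delta)}$ separates the $(\epsilon,\delta)$ bounds.

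Algorithm 2 also needs $\mu$ as an input, and our bounds do not exploit low effective rank. Secure aggregation over private channels lies outside the model of Theorem 3.

## References

- C. Amorino and A. Gloter. Minimax rate for multivariate data under componentwise local differential privacy constraints. 2025. arXiv:2305.10416.
- A. Auddy, T. T. Cai and A. Chakraborty. Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230, 2026.
- L. P. Barnes, W.-N. Chen and A. Özgür. Fisher information under local differential privacy. *IEEE J. Sel. Areas Inf. Theory*, 2020.
- A. Beimel, K. Nissim and E. Omri. Distributed private data analysis: on simultaneously solving how and what. arXiv:1103.2626, 2011.
- M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.
- T. T. Cai, A. Chakraborty and L. Vuursteen. Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. arXiv:2406.06755, 2024.
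- I. Dinur and K. Nissim. Revealing information while preserving privacy. *PODS*, 2003.
- C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- C. Dwork, K. Talwar, A. Thakurta and L. Zhang. Analyze Gauss. *STOC*, 2014.
- R. D. Gill and B. Y. Levit. Applications of the van Trees inequality. *Bernoulli*, 1995.
- C. Heinze-Deml, B. McWilliams and N. Meinshausen. Preserving differential privacy between features in distributed estimation. arXiv:1703.00403, 2017.
- G. Kamath, J. Li, V. Singhal and J. Ullman. Privately learning high-dimensional distributions. *COLT*, 2019.
- M. Kapralov, Y. T. Lee, C. Musco, C. Musco and A. Sidford. Single pass spectral sparsification in dynamic streams. *FOCS*, 2014.
- S. P. Kasiviswanathan, M. Rudelson and A. Smith. The power of linear reconstruction attacks. *SODA*, 2013.
- K. Kenthapadi, A. Korolova, I. Mironov and N. Mishra. Privacy via the Johnson–Lindenstrauss transform. *J. Privacy and Confidentiality*, 2013.
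- J. Lou and Y.-M. Cheung. Uplink communication efficient differentially private sparse optimization with feature-wise distributed data. *AAAI*, 2018.
- N. M. Stausholm. Improved differentially private Euclidean distance approximation. *PODS*, 2021.
- T. Steinke and J. Ullman. Between pure and approximate differential privacy. *J. Privacy and Confidentiality*, 2016.
- J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.
- R. Wu, X. Yang, Y. Yao, J. Sun, T. Liu, K. Q. Weinberger and C. Wang. Differentially private multi-party data release for linear regression. arXiv:2206.07998, 2022.
- R. Zare Moayedi, M. H. Yassaee, P. Halvachi and A. Najafi. Tight bounds for vertically distributed differentially private covariance estimation via a quasi-Gaussian exponential mechanism. arXiv:2612.20070, 2026.
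- L. Zhang, M. Mahdavi, R. Jin, T. Yang and S. Zhu. Random projections for classification: a recovery approach. *IEEE Trans. Inf. Theory*, 2014.

# Supplementary Information

## Appendix A. Proofs

Auxiliary notation is local to each subsection. Lemmas 8–12 are stated in Appendix B.

### A.1 Proof of Theorem 1

Changing one entry of $X_k$ changes at most $2(n-1)$ off-diagonal entries of $G_k$, each by at most $2$, and one diagonal entry by at most $1$. The Frobenius sensitivity of $G_k$ is therefore at most $3\sqrt n$. For every $\Pi$, the sensitivity of $m^{-1/2}X_k\Pi$ is at most $2$. By Lemma 8, both $\Gamma_k(s)$ and $S_k(m,s)$ are $s$-private.

Given the earlier messages, only party $k$'s messages depend on $X_k$. It suffices to add their costs $s^{-2}$. In pass $j$ of Algorithm 2, the kernel message, the narrowest sketch, and all wider sketches together each cost at most $s_j^{-2}$. This holds in both versions. The total is at most

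$$\frac1{4\sigma^2}+\sum_{j\ge0}\frac3{2^{j+3}\sigma^2}=\frac1{\sigma^2}.$$

For the last claim, put $x=\epsilon/(\log(1/\delta)+\epsilon)$. Lemma 8 gives a privacy parameter of at most $\epsilon(x/4+\sqrt{1-x})\le\epsilon$. ∎

### A.2 Proof of Theorem 2

**Lemma 4 (Dual stability).** *Let $\hat G$ be symmetric, and suppose that $E=A^{-1/2}(\hat G-G)A^{-1/2}$ has $\|E\|\le1/2$. For $z\in\mathbb R^n$, the minimizer $\hat\alpha$ of $\mathcal D_{\hat G}(\alpha)+\alpha^\top z/(n\lambda)$ satisfies*

$$\|X^\top(\hat\alpha-\alpha^*)\|\le\|\hat\alpha-\alpha^*\|_A\le2\big\|A^{-1/2}\big((\hat G-G)\alpha^*+z\big)\big\|.$$

*In particular, for $z=0$ we have $\|\hat\beta-\beta^*\|\le2\|Ew\|B$, where $w$ is a fixed unit vector parallel to $A^{1/2}\alpha^*$.*

**Proof.** The function $\phi(\alpha)=\sum_if_i^*(\alpha_i)-\|\alpha\|^2/(2L)$ is closed, proper and convex. With $\hat A=\hat G+\gamma I\succeq A/2$, we have $\mathcal D_{\hat G}(\alpha)=\phi(\alpha)+\alpha^\top\hat A\alpha/(2n\lambda)$. So the minimizer exists and is unique, and

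$$-\frac{\hat A\hat\alpha+z}{n\lambda}\in\partial\phi(\hat\alpha),\qquad-\frac{A\alpha^*}{n\lambda}\in\partial\phi(\alpha^*).$$

For $d=\hat\alpha-\alpha^*$, monotonicity of $\partial\phi$ gives

$$\tfrac12\|d\|_A^2\le d^\top\hat Ad\le-d^\top\big((\hat G-G)\alpha^*+z\big).$$

Apply Cauchy–Schwarz and $G\preceq A$. ∎

**Proof of part (a).** The matrix $\hat G-G$ has the law of $\frac32\sigma\sqrt{Kn}(W+W^\top)$. Lemma 11(i) gives $\|E\|\le C\sqrt{\log(2/\zeta)}\,\mathcal G(\sigma)\le1/2$ with probability at least $1-\zeta$. Apply Lemma 4. ∎

For Algorithm 2, define

$$A_j=A+(\mu_j-\mu)I,\qquad E_j=A_j^{-1/2}(\hat G_j-G)A_j^{-1/2}.$$

Then $A_0=A$ and $\mu_jI\preceq A_j\preceq A_{j+1}\preceq2A_j$. The messages selected in the one-shot version have the same joint law as if they were drawn on demand, so one analysis covers both versions.

**Lemma 5 (One pass).** *Assume the hypothesis of part (b). Condition on the earlier passes, and suppose that $\|E_{j+1}\|\le1/2$. Then $\mathbb EE_j^2\preceq C\mathcal P_\ell^2I$. With probability at least $1-\zeta/(3J)$, we also have $\|E_j\|\le C\Lambda\mathcal P_\ell\le1/2$.*

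**Proof.** Put $Q_k=A_j^{-1/2}G_kA_j^{-1/2}$, and let $r_k=\operatorname{tr}Q_k$ be the leverage of party $k$. Then $\sum_kQ_k\preceq I$ and $\sum_kr_k\le n$. The definitions give

$$\frac{s_j^2}{\mu_j}=\frac8{\ell M},\qquad\mathcal P_\ell^2=\frac nM+\frac{nK}{\ell^2M^2}.$$

*Leverage estimates.* The hypothesis implies $\frac12A_j\preceq H\preceq3A_j$. Hence $q_k=\bar q_k+\xi_k$, where

$$\frac{Mr_k}{3n}\le\bar q_k\le\frac{2Mr_k}n$$

and $\xi_k$ is a centered Gaussian variable with standard deviation

$$\frac Mn\,3s_j\sqrt n\,\|H^{-1}\|_F\le\frac{6Ms_j}{\mu_j}=\frac{48}{\ell s_j}\le\frac{17}\ell.$$

Let $h_k=1+\ell^2\xi_k^2$, so that $\mathbb Eh_k\le C$.

*The widths are large enough.* Either $m_k\ge\max\{1,q_k\}$ or $m_k=\max\mathcal M\ge M$. In the first case $\bar q_k\le m_k(1+|\xi_k|)$, and in the second $r_k/m_k\le n/M$. In both cases

$$r_k/m_k\le Ch_kn/M.\tag{2}$$

*The widths are not too large.* Let $\omega_k$ be the noise variance in party $k$'s matrix $Z$, divided by $\mu_j$. It equals $32/(\ell M)$ if $m_k=\underline m$, and $32/M$ otherwise.

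If $m_k>\underline m$, then $q_k>1$ and $m_k\le2q_k$. Either $\xi_k\le\bar q_k$, or $\xi_k>\max\{\bar q_k,1/2\}$. It follows that $m_k\le4\bar q_k+8\xi_k^2$. Using $\sum_k\bar q_k\le2M$ and $K\underline m\le M+K$, we obtain

$$\sum_km_k\omega_k^2\le C\Big(\frac1M+\frac{\sum_kh_k}{\ell^2M^2}\Big).\tag{3}$$

*The variance.* Condition also on the $\xi_k$. The $m_k$ columns of party $k$'s matrix $A_j^{-1/2}Z$ are independent, with covariance $\Sigma_k\preceq Q_k/m_k+\omega_kI$. By (2),

$$\operatorname{tr}\Sigma_k\le r_k/m_k+n\omega_k\le Ch_kn/M.$$

The matrix $E_j$ is the sum of the centered outer products of all these columns. By (3), its variance proxy in Lemma 10 satisfies

$$\begin{aligned}V=\sum_km_k(\operatorname{tr}\Sigma_k)\Sigma_k&\preceq\sum_k(\operatorname{tr}\Sigma_k)Q_k+\sum_k(r_k\omega_k+nm_k\omega_k^2)I\\&\preceq\frac{Cn}M\sum_kh_kQ_k+C\Big(\frac nM+\frac{n\sum_kh_k}{\ell^2M^2}\Big)I.\end{aligned}\tag{4}$$

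Averaging over the $\xi_k$ gives $\mathbb EE_j^2\preceq3\,\mathbb EV\preceq C\mathcal P_\ell^2I$.

With probability at least $1-\zeta/(6J)$, we have $\max_kh_k\le C\Lambda$. On this event, $\|V\|$ and all $\operatorname{tr}\Sigma_k$ are at most $\nu=C\Lambda\mathcal P_\ell^2$. The tail bound of Lemma 10, with $x=4\sqrt{\nu\log(12nJ/\zeta)}\le C\Lambda\mathcal P_\ell$, completes the proof. ∎

**Proof of part (b).** Since $\mu_J\ge K\mu$, Lemma 11(i) shows that with probability at least $1-\zeta/3$,

$$\|E_J\|\le C\sqrt\Lambda\,\sigma n/\mu\le C\sqrt\Lambda\,\mathcal P_\ell^2\le1/2.$$

Apply Lemma 5 for $j=J-1,\dots,0$. With probability at least $1-2\zeta/3$, every pass succeeds and $\|E_0\|\le C\Lambda\mathcal P_\ell\le1/2$. In the last pass, Markov's inequality gives $\|E_0w\|\le C\zeta^{-1/2}\mathcal P_\ell$ outside a further event of probability $\zeta/3$. Lemma 4 yields both bounds. ∎

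**Proof of part (c).** Run the interactive version with $\sigma$ calibrated by Theorem 1 to $(\epsilon/2,\delta)$. Then $\mathcal P_1(\sigma)\le C\log(1/\delta)\mathcal P_1(1/\epsilon)$. By the proof of (b) and the hypothesis, with probability at least $1-\zeta/2$,

$$\|E_0\|^2\le C\Lambda^2\log^2(1/\delta)\,\mathcal P_1(1/\epsilon)^2\le\mathcal P_1(1/\epsilon)\le1/4.\tag{5}$$

Now make one more pass, with $\ell=1$, $M=\mu\epsilon^2$ and $H=\hat G+\gamma I$, modified as follows.

- Party $k$ sends $q_k$, equal to $\frac Mn\operatorname{tr}(H^{-1}G_k)$ plus Laplace noise of scale $12M\|H^{-1}\|_F/(\epsilon\sqrt n)$. Step 3, with the new $M$, determines $m_k$.
- It forms $Z=X_k\Pi+W$. The rows of $\Pi$ are now independent uniform signed coordinate vectors in $\mathbb R^{m_k}$. The entries of $W$ are independent Laplace variables of scale $8/\epsilon$ and variance $s^2=128/\epsilon^2$. The party sends $ZZ^\top-s^2m_kI$.

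Each of these two messages is $(\epsilon/4,0)$-private by Lemma 8, so the whole protocol is $(\epsilon,\delta)$-private. Let $\tilde G$ be the sum of the last messages, and let $\tilde E=A^{-1/2}(\tilde G-G)A^{-1/2}$.

Condition on a first stage satisfying (5). Given the widths, $a^\top(ZZ^\top-s^2m_kI-G_k)b$ is, for fixed vectors $a,b$, a sum of four centered terms. Their variances are at most

$$\frac2{m_k}(a^\top G_ka)(b^\top G_kb),\quad s^2\|b\|^2a^\top G_ka,\quad s^2\|a\|^2b^\top G_kb,\quad6m_ks^4\|a\|^2\|b\|^2.$$

The first bound holds because $\Pi\Pi^\top$ has unit diagonal and uncorrelated centered entries of variance $1/m_k$ above it. The last uses the Laplace kurtosis $6$.

The total variance is thus at most $Cm_k(a^\top\Omega_ka)(b^\top\Omega_kb)$, where $\Omega_k=G_k/m_k+s^2I$. Summing over $k$ and over the columns $a$ of $A^{-1/2}$ bounds the conditional mean of $\tilde E^2$ by $CV$. Here $V$ is as in (4), with $j=0$ and $\omega_k=128/M$. The noise in $q_k$ has scale at most $24\epsilon$, so (2)–(4) apply with $\mathbb Eh_k\le C$. Therefore

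$$\mathbb E\tilde E^2\preceq C\mathcal P_1(1/\epsilon)^2I.$$

The parties compute their output from the minimizer in Lemma 4 with $z=(\tilde G-\hat G)\hat\alpha$, where $\hat\alpha$ is the first-stage solution. We have

$$(\hat G-G)\alpha^*+z=(\hat G-G)(\alpha^*-\hat\alpha)+(\tilde G-G)\hat\alpha.$$

After multiplication by $A^{-1/2}$, the first term has norm at most $2\|E_0\|^2\|\alpha^*\|_A$, by Lemma 4. Since $\|\hat\alpha\|_A\le2\|\alpha^*\|_A$, Markov's inequality bounds the second by $C\zeta^{-1/2}\mathcal P_1(1/\epsilon)\|\alpha^*\|_A$ with probability at least $1-\zeta/2$. Lemma 4 and (5) finish the proof. ∎

### A.3 Proof of Theorem 3

In cases (b) and (c), write $\sigma=1/\epsilon$. We may assume $\mu\ge n$. Otherwise replace $\mu$ by $n$, which shrinks the class of designs and leaves $\eta=1$. In cases (a) and (b),

$$\eta^2\mu^2=\min\{\mu^2,\ \sigma^2Kn^2,\ \sigma^2n(\mu+K\sigma^2)\}.\tag{6}$$

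Let $n'=n-1$ and $K'=\lfloor K/2\rfloor$. The first $K'$ parties are called *hidden* and hold a random matrix $X_H$. Each has $t$ active columns, where $N=K't\le\mu$, and its other columns vanish. These columns fit because $p\ge3\mu$. Write an active column as $(u_j,x_j)\in\mathbb R\times\mathbb R^{n'}$, and put

$$v=\sum_{j=1}^Nu_jx_j.$$

The remaining parties hold a fixed matrix $X_R$.

Each message depends only on its sender's input and randomness and on the preceding transcript. The likelihood of $T$ is therefore a product with one factor for each party. Consequently, independent inputs remain independent given $T$, and the output $\hat\beta_R$ of the remaining parties is independent of $X_H$ given $T$.

**Lemma 6 (Hard priors).** *There are an absolute constant $c_1>0$, a number $U\ge c\eta\mu$ and a finitely supported prior on $X_H$, not depending on $X_R$ or $y$, with the following properties.*

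1. *The sum $N_0=\sum_ju_j^2\le\mu$ is deterministic.*
2. *$\mathbb E\|X_H\|^2\le C\mu$ and $\mathbb E\|v\|^4\le U^4$.*
3. *Every randomized function $\hat v$ of $T$ has $\mathbb E\|\hat v-v\|^2\ge c_1U^2$.*

We first deduce the theorem from this lemma.

**Proof of Theorem 3.** Suppose that $\|\hat v-v\|\le r$ with probability at least $1-\zeta$. Project $\hat v$ onto the ball of radius $R=\zeta^{-1/4}U$. The mean squared error of the result is at most

$$r^2+4R^2\zeta+4\,\mathbb E\big[\|v\|^2\mathbf 1\{\|v\|>R\}\big]\le r^2+8\sqrt\zeta\,U^2.$$

With $\zeta_1=(c_1/16)^2$, property 3 therefore forces

$$\mathbb P\big(\|\hat v-v\|>\tfrac12\sqrt{c_1}\,U\big)\ge\zeta_1\quad\text{for every }\hat v.\tag{7}$$

Let $Q$ be a large absolute constant. By Lemma 11(ii) and $n\le\mu$, we can choose $X_R$ with $\lceil4Q\mu\rceil$ sign columns and all other columns zero, such that

$$Q\mu I\preceq X_RX_R^\top\preceq9Q\mu I.$$

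These columns fit when $p\ge10Q\mu$. Every design in the support of the prior now has $d_{\min}^2\ge\mu$.

Take $L=1$, which gives the largest value of $B$. Set

$$A_R=X_RX_R^\top+n\lambda I,\qquad y=A_Re_1+N_0e_1,\qquad a=A^{-1}y.$$

Then $\beta^*=X^\top a$ and $\|A_R\|\le10Q\mu$. Also $0<B^2=y^\top A^{-1}y\le121Q\mu$. With $\bar v=(0,v)$, we have $Ae_1=y+\bar v$, and hence

$$A_R(e_1-a)=\bar v-X_HX_H^\top A^{-1}\bar v.$$

Let $\hat a=(X_RX_R^\top)^{-1}X_R\hat\beta_R$, so that $\|\hat a-a\|\le\|\hat\beta-\beta^*\|/\sqrt{Q\mu}$. Let $\hat v$ consist of the last $n'$ coordinates of $A_R(e_1-\hat a)$. It is a randomized function of $T$, and

$$\|\hat v-v\|\le110\,Q\mu\,\frac{\|\hat\beta-\beta^*\|}B+\frac{\|X_H\|^2\|v\|}{Q\mu}.$$

By property 2 and Markov's inequality, we can fix $Q$ so that the last term is at most $\frac14\sqrt{c_1}U$ outside an event of probability $\zeta_1/2$. Then (7) gives $\|\hat\beta-\beta^*\|/B\ge cU/\mu\ge c\eta$ with probability at least $\zeta_1/2$. The same holds for at least one design in the support. ∎

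It remains to prove Lemma 6. We use two priors.

**First prior.** Fix positive integers $b,q,g$. Hidden party $k$ has a fixed matrix $\Phi_k\in\{\pm1\}^{n'\times bq}$ and a random vector $w_k\in\{0,\pm1\}^{bq}$. This vector has $b$ blocks, each uniform on the $2q$ signed coordinate vectors of $\mathbb R^q$. All blocks of all parties are independent.

The party's active columns are $g$ copies of the matrix with first row $w_k^\top$ and remaining rows $\Phi_k$. Thus $v=g\sum_k\Phi_kw_k$ and $N_0=K'gb$. With $c_2$ from Lemma 11(iii), suppose that:

- (i) $b=q=1$, or $b\log(eq)\le c_2n'$;
- (ii) $K'gbq\le\mu$ and $gn\le\mu$;
- (iii) for every choice of the $\Phi_k$, no block can be guessed from $T$ with probability above $0.95$.

Call party $k$ *good* if $\|\Phi_kz\|^2\ge\frac{n'}2\|z\|^2$ for all $2b$-sparse $z$. Under (i), a uniform $\Phi_k$ is good with probability at least $0.9$. By Markov's inequality and Lemma 11(ii), we can fix the $\Phi_k$ so that at least half of the hidden parties are good and

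$$\|[\Phi_1,\dots,\Phi_{K'}]\|^2\le C(n+K'bq).$$

Then (ii) gives $\|X_H\|^2\le C\mu$. The vector $v$ is a sum of $K'b$ independent symmetric vectors of norm $g\sqrt{n'}$. So $\mathbb E\|v\|^4\le U^4$ for

$$U^2=2K'bg^2n'.$$

Let $w_k'$ be an independent draw from the posterior of $w_k$ given $T$. By (iii), each block of $w_k'$ differs from that of $w_k$ with probability at least $0.05$. Hence $\mathbb E\|w_k-w_k'\|^2\ge b/10$. Conditional independence of the parties gives

$$\mathbb E\|\hat v-v\|^2\ge\mathbb E\|v-\mathbb E[v\mid T]\|^2=\frac{g^2}2\sum_k\mathbb E\|\Phi_k(w_k-w_k')\|^2\ge\frac{U^2}{160}.$$

This proves properties 1–3. We now choose the parameters so that $U\ge c\eta\mu$.

*Cases (a) and (b) when $\sigma\le\sigma_0$ or $\mu\le\sigma_0^2n$.* Here $\sigma_0$ is an absolute constant, fixed with the second prior below. Take

$$q=g=1,\qquad b=\max\{1,\lfloor\min(c_2n',\mu/K')\rfloor\}.$$

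Conditions (i) and (ii) hold. Neighboring transcript laws have total variation distance at most $1/2$ in case (a), by Pinsker's inequality. In case (b) the distance is at most $1-e^{-1}+1/4<0.9$. This gives (iii). Finally $U^2\ge cn\min\{Kn,\mu\}$, whereas (6) is at most $2\sigma_0^4n\min\{Kn,\mu\}$, because $\mu\ge\max\{K,n\}$.

*Case (c).* Let $\Delta=\log(1/\delta)$. Here $\mathcal R(1/\epsilon)=\mathcal G(1/\epsilon)\le1$, so case (b) covers bounded $\Delta$. For $\Delta$ above a large absolute constant, put $\kappa=\min\{c_2,1\}/4$ and

$$b=\lfloor n/\Delta\rfloor,\qquad q=\lceil e^{\kappa\Delta}\rceil,\qquad g=\lfloor\kappa\Delta/(4\epsilon)\rfloor.$$

Then $b\log(eq)\le2\kappa n\le c_2n'$, which is (i). Since $1/\epsilon\le e^{\Delta/4}$, we have $gq\le1/\delta$. Together with $\mu\ge Kn/\delta$, this gives (ii).

Changing a block changes at most $2g$ entries. Compare each of its $2q$ values with one fixed value by group privacy (Lemma 8), and average. Any guess succeeds with probability at most

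$$e^{2g\epsilon}\Big(\frac1{2q}+2g\delta\Big)\le\tfrac12e^{-\kappa\Delta/2}+\Delta e^{-\Delta/2}\le0.95.$$

This is (iii). Finally $U^2\ge cKn^2\Delta/\epsilon^2=c\eta^2\mu^2$.

**Second prior.** There remain cases (a) and (b) with $\sigma>\sigma_0$ and $\mu>\sigma_0^2n$. Given $\theta\in\mathbb R^{n'}$, draw the active columns independently, with $x_j$ uniform on $\{\pm1\}^{n'}$ and

$$\mathbb P_\theta(u_j=\pm1\mid x_j)=\tfrac12\big(1\pm\tanh\langle\theta,x_j\rangle\big).$$

Then $N_0=N$, and $\mathbb E\|X_H\|^2\le C(n+N)\le C\mu$ by Lemma 11(ii).

**Lemma 7 (Information in a transcript).** *For every $\theta$, the trace of the Fisher information of $T$ is at most*

$$\bar I=C_3\,\frac{K't}{\sigma^2}\Big(t+n\min\Big\{1,\frac t{\sigma^2}\Big\}\Big),$$

*where $C_3$ is an absolute constant.*

**Proof.** Fix $\theta$. The score of party $k$'s data is $Y_k=\sum_j(u_j-\tanh\langle\theta,x_j\rangle)x_j$, summed over its $t$ active columns. The score of $T$ is $\sum_k\mathbb E[Y_k\mid T]$. For $k\ne k'$, conditional independence gives

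$$\mathbb E\big\langle\mathbb E[Y_k\mid T],\mathbb E[Y_{k'}\mid T]\big\rangle=\mathbb E\langle Y_k,Y_{k'}\rangle=0.$$

So the trace equals $\sum_kI_k$, where $I_k=\mathbb E\|\mathbb E[Y_k\mid T]\|^2$.

Let $\Xi$ be the matrix of all the $x_j$, and let $\Xi_k$ be party $k$'s part of it. Put $h_j=\mathbb E[u_j\mid\Xi,T]-\mathbb E[u_j\mid\Xi]$. Then

$$\mathbb E[Y_k\mid T]=\sum_j\mathbb E[h_jx_j\mid T].$$

*Privacy of $u_j$.* Given $\Xi$, let $\pi_\pm$ be the probabilities of $u_j=\pm1$, and let $P_\pm$ be the corresponding laws of $T$. Bayes' rule gives

$$|h_j|=\frac{2\pi_+\pi_-|dP_+-dP_-|}{\pi_+dP_++\pi_-dP_-}\le2\,\frac{|dP_+-dP_-|}{dP_++dP_-}.$$

The two conditional laws of the design can be coupled to differ only in $u_j$. Lemma 9 therefore gives

$$\mathbb E[h_j^4\mid\Xi]\le32\,\Psi(P_+,P_-)\le C\sigma^{-4}.$$

By Jensen's inequality and Lemma 11(ii),

$$I_k\le\mathbb E\Big[\|\Xi_k\|^2\sum_jh_j^2\Big]\le\frac{C(n+t)t}{\sigma^2}.\tag{8}$$

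*Privacy of $x_j$.* Fix $j$, write $x=x_j$, and let $z_i=\mathbb E[x^{(i)}\mid x^{(1)},\dots,x^{(i-1)},T]$. Given the earlier coordinates, $x^{(i)}$ is a uniform sign. The laws of the design under its two values can be coupled to differ only in $x^{(i)}$ and $u_j$. By Bayes' rule, $z_i$ is the function $\psi$ of Lemma 9 for the two resulting transcript laws. Hence $\mathbb Ez_i^4\le C\sigma^{-4}$.

Given $T$, the variables $x^{(i)}-z_i$ are martingale differences with second moments at most one. Bessel's inequality gives

$$\|\mathbb E[h_j(x-z)\mid T]\|^2\le\mathbb E[h_j^2\mid T].$$

Using Jensen's inequality and then Cauchy–Schwarz for the part involving $z$, we obtain

$$\mathbb E\|\mathbb E[h_jx\mid T]\|^2\le2\,\mathbb Eh_j^2+2\sum_i\mathbb E[h_j^2z_i^2]\le C(\sigma^{-2}+n\sigma^{-4}).$$

The triangle inequality now yields $I_k\le Ct^2(\sigma^{-2}+n\sigma^{-4})$. Take the smaller of this bound and (8), and sum over $k$. ∎

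**Completion of the proof of Lemma 6.** For a small absolute constant $\kappa_1\le1$, set

$$t=\lfloor\min\{\mu/K',\kappa_1\sigma^2n\}\rfloor,\qquad\varrho^2=\min\{1/10,\ n'^2/\bar I\}.$$

If $\kappa_1\sigma_0^2\ge1$, then $t\ge1$ and

$$N\ge\tfrac12\min\{\mu,\kappa_1\sigma^2nK'\}\ge\tfrac12\kappa_1\sigma_0^2n,\qquad\frac{Nn'}{\bar I}\ge\frac1{2C_3(\kappa_1+\sigma_0^{-2})}.$$

Choose $\kappa_1$ small and then $\sigma_0$ large, so that these inequalities imply $N\varrho^2\ge100n'$.

Draw $\theta$ from the prior of Lemma 12 with radius $\varrho$. Then $\|\theta\|\le\varrho$, and every $\hat v$ satisfies

$$\big(\mathbb E\|\hat v-N\theta\|^2\big)^{1/2}\ge0.3\,N\varrho.$$

We have $\mathbb E_\theta v=N\,\mathbb E[x\tanh\langle\theta,x\rangle]$ for uniform $x$. The bounds $|\tanh s-s|\le|s|^3/3$ and $\mathbb E\langle a,x\rangle^4\le3\|a\|^4$, with Hölder's inequality, give

$$\|\mathbb E_\theta v-N\theta\|\le N\|\theta\|^3\le0.1\,N\varrho.$$

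Given $\theta$, the vector $v$ is a sum of $N$ independent vectors of norm $\sqrt{n'}$. Hence

$$\mathbb E\|v-\mathbb E_\theta v\|^2\le Nn'\le(0.1\,N\varrho)^2,\qquad\mathbb E\|v-\mathbb E_\theta v\|^4\le C(Nn')^2.$$

The triangle inequality gives $(\mathbb E\|\hat v-v\|^2)^{1/2}\ge0.1\,N\varrho$ and $\mathbb E\|v\|^4\le(CN\varrho)^4$. So properties 1–3 hold with $U=CN\varrho$.

Finally, we compare both terms of $N^2\varrho^2$ with (6). First,

$$N^2\ge c\min\{\mu^2,\sigma^4K^2n^2\}\ge c\eta^2\mu^2.$$

Second, since $N\ge c\min\{\mu,Kn\}$,

$$\frac{N^2n'^2}{\bar I}\ge c\sigma^2n\min\big\{Kn,\max\{N,K\sigma^2\}\big\}\ge c\sigma^2n\min\{Kn,\mu+K\sigma^2\}\ge c\eta^2\mu^2.$$

Hence $U\ge c\eta\mu$. ∎

## Appendix B. Supporting results

**Lemma 8 (Standard privacy facts; Bun and Steinke, 2016; Dwork and Roth, 2014).**

- *Adding Gaussian noise with standard deviation $s$ times the $\ell_2$-sensitivity is $s$-private. Adding Laplace noise with scale $1/\epsilon$ times the $\ell_1$-sensitivity is $(\epsilon,0)$-private.*
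- *Post-processing preserves both notions. Under adaptive composition, the values $s^{-2}$ add, and so do the pairs $(\epsilon,\delta)$.*
- *$\sigma$-privacy implies $\big(\frac1{2\sigma^2}+\frac{\sqrt{2\log(1/\delta)}}\sigma,\delta\big)$-privacy.*
- *For designs differing in $r$ entries, the divergence bound becomes $ar^2/(2\sigma^2)$, and the event bound becomes $P_X(S)\le e^{r\epsilon}(P_{X'}(S)+r\delta)$.*

**Lemma 9 (Fourth-moment divergence).** *For probability measures $P,P'$, let*
$$\psi=\frac{d(P-P')}{d(P+P')},\qquad\Psi(P,P')=\frac12\int\psi^4\,d(P+P').$$
*Let $P,P'$ be the transcript laws of a protocol in Theorem 3 on two random designs that can be coupled to differ in at most two entries. Then $\Psi(P,P')\le C\sigma^{-4}$, where $\sigma=1/\epsilon$ in cases (b) and (c).*

**Proof.** The map $(d,s)\mapsto d^4/s^3$ is convex for $s>0$, so $\Psi$ is jointly convex. It therefore suffices to treat fixed designs. By symmetry, we need only integrate over $\{\psi>0\}$.

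In case (a), let $Z=\log(dP/dP')$. Lemma 8 with $r=2$ and $a=1+\sigma$ gives $\mathbb E_Pe^{\sigma Z}\le e^4$. On $\{\psi>0\}$ we have $\psi=\tanh(Z/2)\le Z$ and $\frac12d(P+P')\le dP$. The integral is at most $\mathbb E_PZ_+^4\le24e^4\sigma^{-4}$.

In the other cases, write $\psi\le(e^{2\epsilon}-1)+\psi_1$, where

$$\psi_1=\frac{(dP-e^{2\epsilon}dP')_+}{d(P+P')}\in[0,1].$$

Group privacy gives $\int\psi_1\,d(P+P')\le C\delta$. The integral is thus at most $C(\epsilon^4+\delta)\le C\epsilon^4$. ∎

**Lemma 10 (Sums of outer products).** *Let $z_i\in\mathbb R^n$ be independent, each a linear image of independent uniform signs and standard normals, with covariance $\Sigma_i$. Put*
$$E=\sum_i(z_iz_i^\top-\Sigma_i),\qquad V=\sum_i(\operatorname{tr}\Sigma_i)\Sigma_i.$$
*Then $\mathbb EE^2\preceq3V$. If $\|V\|\le\nu$ and $\max_i\operatorname{tr}\Sigma_i\le\nu$, then*
$$\mathbb P(\|E\|\ge x)\le2ne^{-x^2/(16\nu)}\qquad\text{for }0<x\le2.$$

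**Proof.** Drop the index $i$. The even moments of a sign are at most those of a standard normal, so $\mathbb E\langle z,a\rangle^{2q}\le(2q-1)!!\,(a^\top\Sigma a)^q$. Minkowski's inequality gives $\mathbb E\|z\|^{2q}\le(2q-1)!!\,(\operatorname{tr}\Sigma)^q$. By Hölder's inequality,

$$\mathbb E(zz^\top)^q=\mathbb E\big[\|z\|^{2q-2}zz^\top\big]\preceq(2q-1)!!\,(\operatorname{tr}\Sigma)^{q-1}\Sigma.$$

The case $q=2$ proves the first claim. Now use $(2q-1)!!\le2^{q-1}q!$ and the inequality $\log Y\preceq Y-I$ for $Y\succ0$. Summing the exponential series for $|s|\le1/(4\nu)$ gives

$$\log\mathbb Ee^{szz^\top}\preceq s\Sigma+4s^2(\operatorname{tr}\Sigma)\Sigma.$$

Theorem 3.6 of Tropp (2012) states that, for independent symmetric $Y_i$ and $s>0$,

$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iY_i\Big)\ge x\Big)\le e^{-sx}\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{sY_i}\Big).$$

Apply it to the summands $\pm z_iz_i^\top$ together with the deterministic summand $\mp\sum_i\Sigma_i$. Each tail is at most $ne^{-sx+4s^2\nu}$. Take $s=x/(8\nu)$. ∎

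**Lemma 11 (Random matrices; Vershynin, 2010, Corollary 5.35 and Theorems 5.39 and 5.65).**

*(i) An $n\times n$ standard normal matrix has norm at most $2\sqrt n+x$ with probability at least $1-2e^{-x^2/2}$.*

*(ii) Let $a\le b$. With probability at least $1-2e^{-cx^2}$, all $a$ singular values of a uniform $a\times b$ sign matrix lie within $C\sqrt a+x$ of $\sqrt b$. In particular, its expected squared norm is at most $C(a+b)$.*

*(iii) There is an absolute $c_2>0$ with the following property. If $b\log(eq)\le c_2n'$, then with probability at least $0.9$ a uniform $n'\times bq$ sign matrix $\Phi$ satisfies $\|\Phi z\|^2\ge\frac{n'}2\|z\|^2$ for all $2b$-sparse $z$.*

**Lemma 12 (Van Trees inequality; Gill and Levit, 1995).** *Let the law of $T$ be a finite mixture of fixed measures, with weights that are smooth and positive in $\theta\in\mathbb R^{n'}$. Suppose that its Fisher information has trace at most $\bar I$ for all $\theta$. Let the coordinates of $\theta$ be independent with density $a^{-1}\cos^2(\pi s/(2a))$ on $[-a,a]$, where $a=\varrho/\sqrt{n'}$. Then every estimator $\hat\theta$ based on $T$ satisfies*

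$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{n'^2}{\bar I+\pi^2n'^2/\varrho^2}.$$
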